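\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}

\title{Ces\`aro Jaccard Distance and Growth Beyond Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parker, Yancey and Yancey proved that the Ces\`aro Jaccard distance between two regular languages always exists. This paper proves that it exists for any two languages whose union and intersection have holonomic counting sequences.

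More is shown for two families of pairs. In the first, both languages are accepted by boundedly ambiguous visibly pushdown Parikh automata with the same call and return symbols. In the second, one language has an unambiguous context-free grammar with a semilinear constraint, and the other has a boundedly ambiguous Parikh automaton. For these pairs the finite Jaccard distances converge along the residue classes of a computable modulus, the Ces\`aro Jaccard distance can be computed to any precision, and it is decidable whether it equals $1$. For deterministic automata in the first family it is also decidable whether it equals $0$.

The bound on ambiguity cannot be removed: the distance can fail to exist for Parikh automata of linear ambiguity.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Jaccard distance compares two finite sets by the proportion of their union on which they disagree. To use it on infinite languages, one takes the proportion $J_n$ among words of length at most $n$ and lets $n$ grow. This sequence may oscillate. The main theorem of Parker, Yancey and Yancey \cite{PYY} says that its Ces\`aro averages converge when both languages are regular, and the limit $J_C$ is their Ces\`aro Jaccard distance.

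Many languages that one would like to compare involve nesting or counting, and so are not regular. The proof in \cite{PYY} rests on powers of an adjacency matrix and does not apply to them. Consider the words with as many $a$'s as $b$'s. Their number has order $2^n/\sqrt n$ for even $n$, which no matrix produces. There is also a real obstruction, since one nondeterministic comparison of two counts can make the Ces\`aro averages diverge (Proposition~\ref{prop:fail}).

This paper extends the theorem in two steps. Theorem~\ref{thm:hol} shows that $J_C$ exists whenever the counting sequences of the union and the intersection satisfy linear recurrences with polynomial coefficients. Theorem~\ref{thm:main} treats pairs that can be recognized together using one stack, semilinear counting constraints and bounded ambiguity, in the sense of Definition~\ref{def:pair}. For those pairs $J_n$ converges along residue classes, $J_C$ is computable, and the equation $J_C=1$ is decidable.

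The first step follows quickly from known asymptotics of such recurrences, and most of the work is in the second. A recurrence alone allows irrational rotations in the leading term, and no general method is known for deciding which term leads. We resolve both difficulties by writing the counts as sums of positive terms. Linear programming finds the order of growth of such a sum, and a one-sided estimate on consecutive sums excludes the rotations.

Section~\ref{sec:background} reviews earlier work and fixes notation, and Table~\ref{tab:results} there summarizes the results. Section~\ref{sec:jaccard} proves the existence theorem, states Theorem~\ref{thm:main} and gives the counterexample. Section~\ref{sec:growth} develops the growth estimates, proves Theorem~\ref{thm:main}, and relates the extreme values of $J_C$ to growth. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

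\subsection{Related Work}

The starting point is \cite{PYY}. Besides proving that $J_C$ exists for regular languages, it gives sufficient conditions for $J_C=0$ and $J_C=1$ in terms of entropy. For regular languages, convergence of relative densities along residue classes, with algebraic limits, goes back to Berstel \cite{Ber}; see also \cite{SS}. Recent work on densities keeps the language regular and varies the measure \cite{BGP,BP}. Fisman and Meirom \cite{FM} study distances that also account for similarity between individual words.

The closest earlier result for non-regular languages is due to Banderier and Drmota \cite{BD}. They obtain asymptotics along residue classes for the counting sequences of unambiguous context-free grammars. Their theorem yields the convergence statement of Theorem~\ref{thm:main} when there are no counting constraints. With constraints, the generating functions need not be algebraic and it does not apply. Kozik \cite{Koz} showed that it is undecidable whether one unambiguous context-free language has a relative density in another.

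Parikh automata were introduced by Klaedtke and Rue\ss{} \cite{KR}, and visibly pushdown automata by Alur and Madhusudan \cite{AM}. Massazza \cite{Mas} and Bostan, Carayol, Koechlin and Nicaud \cite{BCKN} showed that unambiguous devices with linear constraints have holonomic counting sequences. We reuse their Hadamard product argument. Our ``unambiguous'' is called ``weakly unambiguous'' in \cite{BCKN}.

The asymptotics of holonomic integer sequences that we use are consequences of theorems of Andr\'e, the Chudnovskys and Katz, as presented by Garoufalidis \cite{Gar}. The constants in these expansions can be approximated, but no zero test for them is known \cite[Remark 2.6]{DMM}. Melczer and Salvy \cite{MS} compute asymptotics of diagonals of rational functions under genericity assumptions, which are not available here. Garrabrant and Pak \cite{GP} express diagonals of $\N$-rational functions as positive binomial sums. Their Theorem~4.3 states asymptotics along residue classes for diagonals of rational functions. Example~\ref{ex:rotation} shows that such a statement needs an additional hypothesis, so we prove the version that we use.

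Several techniques in Section~\ref{sec:growth} are adaptations of classical ones. The rule weights are an exponential tilting. Reading exponents from a linear program is the Newton polyhedron method for Laplace integrals. Comparing consecutive counts by insertion is in the spirit of Kesten's ratio limit argument \cite{Kes}. The counterexample uses the fluctuations of the longest run in a random word \cite{FS}; Flajolet \cite{Fla} used related fluctuations to prove inherent ambiguity.

\subsection{Definitions and Notation}

\begin{table}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Pair of languages & $J_C$ exists & $J_n$ converges on & Reference\\
 & & residue classes & \\
\hline
Regular & yes & yes & \cite{PYY,Ber}\\
\hline
One-stack pair & yes & yes & Thm.~\ref{thm:main}\\
\hline
Holonomic union and intersection & yes & not always & Thm.~\ref{thm:hol}, Ex.~\ref{ex:rotation}\\
\hline
Parikh automata, linear ambiguity & not always & not always & Prop.~\ref{prop:fail}\\
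\hline
\end{tabular}
\caption{Convergence of the Jaccard distances for four kinds of pairs.}
\label{tab:results}
\end{table}

For a language $L$ over a finite alphabet $\Sigma$, write $W_n(L)$ and $W_{\le n}(L)$ for its sets of words of length exactly $n$ and at most $n$. As in \cite{PYY}, put
\[
J_n'=\frac{|W_n(L_1\triangle L_2)|}{|W_n(L_1\cup L_2)|},\qquad
J_n=\frac{|W_{\le n}(L_1\triangle L_2)|}{|W_{\le n}(L_1\cup L_2)|},\qquad
J_C=\lim_{n\to\infty}\frac1n\sum_{i=1}^nJ_i .
\]
Throughout, $0/0=0$, and $\log$ is the natural logarithm. We write $f\asymp g$ if each is at most a constant multiple of the other. The \emph{mean} of a sequence is the limit of its Ces\`aro averages. A sequence is \emph{holonomic} if it satisfies a nontrivial linear recurrence with polynomial coefficients. Linear combinations and partial sums of holonomic sequences are holonomic. We call $L$ holonomic if $|W_n(L)|$ is.

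A subset of $\N^k$ is \emph{semilinear} if it is a finite union of sets $b+\N v_1+\dots+\N v_d$, or equivalently if it is definable in Presburger arithmetic. We use three kinds of device.
\begin{itemize}
\item A \emph{Parikh automaton} is a nondeterministic finite automaton without $\epsilon$-transitions, together with a semilinear set $C$. A run is \emph{accepting} if it leads from an initial state to a final state and the vector counting its uses of each transition lies in $C$.
\item A \emph{visibly pushdown Parikh automaton}, or VPPA, has a stack as well. The alphabet is partitioned into calls, returns and internal symbols. A call pushes one stack symbol, a return pops one (or finds the stack empty), and an internal symbol does not use the stack. Runs start with an empty stack and accept as above. A Parikh automaton is, for any partition, a VPPA that ignores its stack.
\item A \emph{constrained grammar} is a context-free grammar in which each word has finitely many derivation trees, together with a semilinear set $C$. Distinct rules may have the same left and right sides. A derivation tree is \emph{accepting} if the vector counting its uses of each rule lies in $C$.
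\end{itemize}
For a device $\cM$, let $\amb_\cM(w)$ be the number of accepting runs or trees for $w$. The language of $\cM$ is $\{w:\amb_\cM(w)\ge1\}$. The device is \emph{boundedly ambiguous} if $\amb_\cM$ is bounded, and \emph{unambiguous} if $\amb_\cM\le1$. Runs and trees that violate $C$ do not count toward ambiguity.

\section{Jaccard Distances}\label{sec:jaccard}

\subsection{Ces\`aro Jaccard for Holonomic Languages}

A \emph{trigonometric polynomial} is a finite sum $P(n)=\sum_jc_j\omega_j^n$ with distinct $\omega_j$ of modulus $1$. These sequences form a ring. Each has a mean, and the mean of $|P|^2$ is $\sum_j|c_j|^2$. In particular a nonzero one does not tend to $0$. The next result takes the place of the matrix asymptotics in \cite{PYY}.

\begin{fact}[{\cite[Theorems 3 and 6, Proposition 2.5]{Gar}}]\label{fact:G}
Let $a_n$ be a holonomic sequence of integers that is exponentially bounded and not eventually zero. The minimal differential equation of $\sum a_nz^n$ has only regular singular points, with rational exponents, and
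\[
a_n=\lambda^nn^\alpha(\log n)^\beta\,(P(n)+o(1))
\]
for an algebraic $\lambda\ge1$, a rational $\alpha$, some $\beta\in\N$ and a nonzero trigonometric polynomial $P$. The term $c_j\omega_j^n$ of $P$ is contributed by the singularity $1/(\lambda\omega_j)$.
\end{fact}

Here $P$ is real, because its imaginary part is a trigonometric polynomial tending to $0$. In general $P$ can come arbitrarily close to zero. Counting words up to a given length prevents this.

\begin{lemma}\label{lem:positive}
If $L$ is nonempty and holonomic, then Fact~\ref{fact:G} applies to $a_n=|W_{\le n}(L)|$, and $\liminf P(n)>0$.
\end{lemma}

\begin{proof}
The hypotheses of Fact~\ref{fact:G} are immediate. Let $P$ have $r$ nonzero terms, and put $g(n)=\lambda^nn^\alpha(\log n)^\beta$. The vector $(P(n-i))_{0\le i<r}$ is the image of $(c_j\omega_j^n)_j$ under a fixed invertible Vandermonde matrix. Hence there is $\varepsilon>0$ such that each $n$ has some $i<r$ with $|P(n-i)|\ge\varepsilon$. For large $n$ this gives $a_n\ge a_{n-i}\ge\varepsilon g(n-i)/2$, and $g(n-i)\asymp g(n)$.
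\end{proof}

Thus $|W_{\le n}(L)|\asymp\lambda^nn^\alpha(\log n)^\beta$. We call $\gr(L)=(\lambda,\alpha,\beta)$ the \emph{growth} of $L$. Triples are ordered lexicographically, and $\gr(\emptyset)$ is placed below all of them.

\begin{theorem}\label{thm:hol}
If $L_1\cup L_2$ and $L_1\cap L_2$ are holonomic, then $J_C(L_1,L_2)$ exists.
\end{theorem}

\begin{proof}
By subtraction, $L_1\triangle L_2$ is holonomic. If it is empty, or has smaller growth than $L_1\cup L_2$, then $J_n\to0$. Otherwise the growths are equal, and Lemma~\ref{lem:positive} gives
\[
J_n=P_\triangle(n)/P_\cup(n)+o(1),
\]
where $P_\cup(n)$ eventually stays in a compact subinterval of $(0,\infty)$. Given $\delta>0$, choose a polynomial $p$ with $|p(x)-1/x|\le\delta$ on that interval. The trigonometric polynomial $P_\triangle\cdot p(P_\cup)$ has a mean and differs from $J_n$ by at most $\delta\sup|P_\triangle|+o(1)$. So the upper and lower limits of the Ces\`aro averages of $J_n$ differ by at most $2\delta\sup|P_\triangle|$. Let $\delta\to0$.
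\end{proof}

For regular languages the average only has to smooth out a periodic oscillation. Under the hypothesis of Theorem~\ref{thm:hol} it may have to do more.

\begin{example}\label{ex:rotation}
Over $20$ letters, choose $L_1\subseteq L_2$ such that, for $n\ge1$,
\[
|W_n(L_1)|=2\cdot5^n+(3+4i)^n+(3-4i)^n,\qquad |W_n(L_2)|=4\cdot5^n .
\]
Then $J_n=\frac12-\operatorname{Re}(c\,\omega^n)+o(1)$ with $c\ne0$ and $\omega=(3+4i)/5$. As $\omega$ is not a root of unity, $J_n$ converges on no residue class. Still, $J_C=\frac12$.
\end{example}

\subsection{Ces\`aro Jaccard with a Stack and Counters}

\begin{definition}[One-Stack Pair]\label{def:pair}
Two languages form a \emph{one-stack pair} if one of the following holds.
\begin{itemize}
\item[(A)] Both are accepted by boundedly ambiguous VPPAs with the same partition of $\Sigma$.
\item[(B)] One is generated by an unambiguous constrained grammar, and the other is accepted by a boundedly ambiguous Parikh automaton.
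\end{itemize}
An algorithm receives such a pair as the two devices and a bound on their ambiguity.
\end{definition}

Two regular languages satisfy both conditions. Condition (A) covers any two visibly pushdown languages over one partition, since their automata can be determinized \cite{AM}. Condition (B) covers, for instance, any unambiguous context-free language paired with $\{w:|w|_a=|w|_b=|w|_c\}$, where $|w|_a$ counts the $a$'s in $w$.

\begin{theorem}\label{thm:main}
Let $L_1,L_2$ be a one-stack pair.
\begin{enumerate}
\item There is $q\ge1$ such that $\lim_mJ_{qm+r}(L_1,L_2)$ and $\lim_mJ'_{qm+r}(L_1,L_2)$ exist for each $0\le r<q$. In particular $J_C(L_1,L_2)$ exists.
\item An algorithm computes such a $q$, and computes these limits and $J_C(L_1,L_2)$ to any prescribed precision.
\item It is decidable whether $J_C(L_1,L_2)=1$. If the pair is given by deterministic VPPAs with the same partition, it is also decidable whether $J_C(L_1,L_2)=0$.
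\end{enumerate}
\end{theorem}

Each $J_n$ is a pseudo-metric, and this property survives averages and limits.

\begin{corollary}
For each partition of $\Sigma$, the function $J_C$ is a pseudo-metric on the languages of boundedly ambiguous VPPAs with that partition.
\end{corollary}

The extension takes values that regular languages cannot produce.

\begin{example}
Over $\{a,b,c,d\}$, put $X=|w|_a-|w|_b$ and $Y=|w|_c-|w|_d$. The languages $L_1=\{w:X>0\}$ and $L_2=\{w:X+2Y>0\}$ have one-state deterministic Parikh automata. For a uniform word of length $n$, the vector $(X,Y)/\sqrt n$ tends in law to a rotation-invariant Gaussian. The normals of the two half-planes make an angle $\theta=\arctan2$, so
\[
J_C(L_1,L_2)=\frac{2\theta}{\pi+\theta}.
\]
The number $e^{2i\theta}=(-3+4i)/5$ is algebraic and not a root of unity. By the Gelfond--Schneider theorem $\theta/\pi$ is transcendental, and therefore so is this distance.
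\end{example}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. It rests on the following counting result.

\begin{definition}[Tame Sequence]
A sequence $a_n\ge0$ is \emph{tame} if there is $q\ge1$ such that, on each residue class modulo $q$, either $a_n$ is eventually zero or $a_n\sim c\lambda^nn^\alpha(\log n)^\beta$ with $c>0$, $\lambda\ge1$ algebraic, $\alpha$ rational and $\beta\in\N$. It is \emph{effectively tame} if, from the devices that define it, one can compute $q$, the alternative that holds on each class, the triples $(\lambda,\alpha,\beta)$ exactly, and the constants $c$ to any precision.
\end{definition}

\begin{theorem}\label{thm:tame}
For every constrained grammar $\cM$, the sequence $\sum_{|w|=n}\amb_\cM(w)$ is effectively tame.
\end{theorem}

\subsection{Unbounded Ambiguity}

Theorem~\ref{thm:tame} counts trees, and passing from trees to words needs the bound on ambiguity. Without it the conclusion of Theorem~\ref{thm:main} fails, even with no stack.

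\begin{proposition}\label{prop:fail}
There are languages $L_2\subseteq L_1$ for which $J_C(L_1,L_2)$ does not exist. Each is accepted by a Parikh automaton whose constraint is one linear equation and which has at most $n+1$ accepting runs on each word of length $n$.
\end{proposition}

\begin{proof}
Let
\[
L_1=\{uv:\ u\in\{c,d,e\}^*,\ v\in\{a,b\}^*,\ a^{|u|}\text{ is a factor of }v\}.
\]
The automaton marks at most one nonempty block of $a$'s in $v$, and requires the number of marked letters to equal $|u|$. An accepting run is determined by the start of the block.

The number of words of $L_1$ of length $n$ with $|u|=k$ is $2^n(3/2)^kp_{n,k}$, where $p_{n,k}\le\min(1,n2^{-k})$ is the probability that a uniform binary word of length $n-k$ contains $a^k$. With $\sigma=\log_2(3/2)$, this number is at most
\begin{equation}\label{eq:runs}
2^nn^\sigma(3/4)^{|k-\log_2n|}.
\end{equation}
For a lower bound, take $k=\lfloor\log_2n\rfloor$ and let $X$ count the occurrences of $ba^k$ in the binary word. Then $\mathbb EX=(n-2k)2^{-k-1}\ge1/4$ for large $n$. Two occurrences cannot overlap, and disjoint ones are independent, so $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. Hence $p_{n,k}\ge(\mathbb EX)^2/\mathbb EX^2\ge1/5$, and $|W_n(L_1)|\asymp2^nn^\sigma$.

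Words shorter than $n/2$ form a vanishing proportion of $W_{\le n}(L_1)$. Sum \eqref{eq:runs} over the other lengths. The proportion of $W_{\le n}(L_1)$ with $\bigl||u|-\log_2n\bigr|>K$ is then $O((3/4)^K)+o(1)$. Fix an integer $K\ge2$ making it at most $1/10$ for large $n$.

Let $L_2$ consist of the words of $L_1$ with $\lfloor|u|/(4K)\rfloor$ even. The finite control can check this deterministically. For large $j$ and $2^{4Kj+K}\le n<2^{4Kj+3K}$, we have $J_n\le1/10$ if $j$ is even and $J_n\ge9/10$ if $j$ is odd. This range contains at least $15/16$ of the integers from $1$ to $2^{4Kj+3K}$. So the Ces\`aro averages at these endpoints are alternately below $1/4$ and above $3/4$.
\end{proof}

\section{Growth}\label{sec:growth}

The first three subsections prove Theorem~\ref{thm:tame}. They reduce it to a sum of positive terms, find the order of that sum, and show that it has a computable leading constant. The last two return to distances.

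\subsection{Counting Derivation Trees}

Fix a constrained grammar with start symbol $S$, rule set $\cP$ and constraint $C$. Let $\cP_A$ be the set of rules with left side $A$, and let $m_{pB}$ count the occurrences of the nonterminal $B$ on the right side of $p$. For $x\in\N^\cP$ put
\[
n_A(x)=\sum_{p\in\cP_A}x_p,\qquad k_{AB}(x)=\sum_{p\in\cP_A}x_pm_{pB}.
\]
Let $T(x)$ be the number of derivation trees that use each rule $p$ exactly $x_p$ times. It is zero unless $n_B=\delta_{BS}+\sum_Ak_{AB}$ for all $B$. When these equations hold,
\begin{equation}\label{eq:trees}
T(x)=\tau(x)\,\frac{\prod_{A:\,n_A>0}(n_A-1)!}{\prod_px_p!},
\qquad
\tau(x)=\det\bigl(\delta_{AB}n_A-k_{AB}\bigr)_{n_A,n_B>0}.
\end{equation}
This is Good's multivariate Lagrange inversion formula \cite{Good} applied to the system $f_A=t_A\sum_{p\in\cP_A}z_p\prod_Bf_B^{m_{pB}}$; see also \cite{CL}. By the matrix-tree theorem, $\tau(x)$ is the sum of $\prod_{A\to B}k_{AB}(x)$ over the spanning trees on $\{A:n_A>0\}$ directed away from $S$. So, once the support of $x$ is fixed, $\tau$ is a polynomial with nonnegative coefficients, and whether it vanishes depends only on that support.

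It follows that the vectors $x\in C$ with a given support and $T(x)>0$ form a semilinear set. Every semilinear set is a finite disjoint union of sets $b+\N v_1+\dots+\N v_d$ with linearly independent $v_i$ \cite{ES}. Such a partition can be found by search, since Presburger arithmetic is decidable.

The length $\ell(x)$ of the derived word is linear in $x$. Every $\ell(v_i)$ is positive, as otherwise some length would have infinitely many trees. Let $q$ be a common multiple of all the $\ell(v_i)$. After splitting the coefficient of each $v_i$ into residue classes modulo $q/\ell(v_i)$, we may assume that $\ell(v_i)=q$ in every part.

Parts with $d=0$ affect only finitely many lengths. Fix a part with $d\ge1$, and delete the rules and nonterminals that it does not use, so that every $b_p\ge1$. Write $|y|=\sum_iy_i$ and $T[y]=T(b+\sum_iy_iv_i)$. The part contributes
\[
f(m)=\sum_{y\in\N^d,\ |y|=m}T[y]
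\]
trees at length $\ell(b)+qm$, and none at other lengths. No cancellation occurs between parts. Thus Theorem~\ref{thm:tame} follows once we prove
\begin{equation}\label{eq:goal}
f(m)\sim c\,\mu^mm^\alpha(\log m)^\beta
\end{equation}
and compute the algebraic number $\mu\ge1$, the rational $\alpha$, the integer $\beta\ge0$, and approximations to $c>0$.

We begin with $\mu$. Define linear forms on the real orthant $y\ge0$ by
\[
X_p(y)=\sum_iv_{ip}y_i,\qquad N_A(y)=\sum_{p\in\cP_A}X_p(y),
\]
and write $N_p=N_A$ for $p\in\cP_A$. Let $\cP'$ be the set of $p$ for which $X_p$ is not identically zero. Let $\Pi$ be the set of $\rho\in[0,1]^{\cP'}$ whose entries sum to $1$ over each nonempty $\cP'\cap\cP_A$. With $\rho^{v}=\prod_{p\in\cP'}\rho_p^{v_p}$, set
\[
\frac1\mu=\max_{\rho\in\Pi}\ \min_i\rho^{v_i},
\]
and fix a maximizer $\rho$. The maximum lies in $(0,1]$ and each $p\in\cP'$ occurs in some $v_i$, so all $\rho_p$ are positive. By quantifier elimination over the reals, $\mu$ is algebraic, $\rho$ can be chosen algebraic, and both can be computed. Put
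\begin{gather*}
\gamma_i=\log(\mu\rho^{v_i})\ge0,\qquad E_p=X_p-\rho_pN_p,\qquad
Q(y)=\sum_{i:\,\gamma_i>0}y_i+\sum_{p\in\cP'}\frac{E_p^2}{N_p},\\
R(y)=\tau\Bigl(b+\sum_iy_iv_i\Bigr)\prod_A(1+N_A)^{n_A(b)-1/2}\prod_p(1+X_p)^{-b_p-1/2}.
\end{gather*}

\begin{lemma}\label{lem:tilt}
For $y\in\N^d$ we have $T[y]\asymp\mu^{|y|}R(y)e^{-D(y)}$, where $D\asymp Q$. Moreover, $Q(y^*)=0$ for some real $y^*\ge0$ with $|y^*|=1$.
\end{lemma}

\begin{proof}
For a fixed integer $j\ge0$, Stirling's formula gives $(k+j)!\asymp(1+k)^{j+1/2}(k/e)^k$ for all $k\ge0$. Substituting in \eqref{eq:trees} gives $T[y]\asymp R(y)e^{h(y)}$ with $h=\sum_{p\in\cP'}X_p\log(N_p/X_p)$, where terms with $X_p=0$ are zero. Since $-\sum_{p\in\cP'}X_p\log\rho_p=\sum_iy_i(\log\mu-\gamma_i)$, we have $h=|y|\log\mu-D$ for
\[
D=\sum_i\gamma_iy_i+\sum_{p\in\cP'}X_p\log\frac{X_p}{\rho_pN_p}.
\]
The relative entropy of a probability vector $\xi$ with respect to a positive one $\rho$ lies between $\frac12\sum(\xi_p-\rho_p)^2$ and $\sum(\xi_p-\rho_p)^2/\rho_p$. Applying this to $\xi_p=X_p/N_A$, for each $A$ with $N_A>0$, gives $D\asymp Q$.

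The point $\rho$ minimizes the maximum of the smooth functions $-\sum_pv_{ip}\log\rho_p$ over the relative interior of $\Pi$. The functions attaining the maximum at $\rho$ are those with $\gamma_i=0$. Some convex combination of them, with coefficients $y_i^*$, must have zero derivative along $\Pi$, or else one direction would decrease them all. Put $y_i^*=0$ for the other $i$. The combination is $-\sum_pX_p(y^*)\log\rho_p$, so $X_p(y^*)/\rho_p$ is constant on each $\cP'\cap\cP_A$. Summing over $p$ shows that the constant is $N_A(y^*)$. Hence every $E_p(y^*)$ vanishes, and $Q(y^*)=0$.
\end{proof}

\subsection{Order of Growth}

\begin{lemma}\label{lem:order}
One can compute a rational $\alpha$ and an integer $\beta\ge0$ with $f(m)\asymp\mu^mm^\alpha(\log m)^\beta$ as $m\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt} it suffices to find $\alpha,\beta$ such that, for every fixed $\kappa>0$,
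\[
I_\kappa(m):=\sum_{y\in\N^d,\ |y|=m}R(y)e^{-\kappa Q(y)}\asymp m^\alpha(\log m)^\beta .
\]

\medskip\noindent\textbf{Step 1: Passing to an integral.}
Writing $y_i=y_i^2/y_i$, we see that every term of $Q$ has the form $E^2/N$ for linear forms with $|E|\le N$ on the orthant. Its gradient $2(E/N)\nabla E-(E/N)^2\nabla N$ is bounded, so $Q$ is Lipschitz. Hence $Re^{-\kappa Q}$ changes by a bounded factor when $y$ moves a bounded distance in the orthant. It follows that $I_\kappa(m)$ is comparable to the integral of $Re^{-\kappa Q}$ over the simplex $\{y\ge0,\ |y|=m\}$. For $d=1$ the integral means the value at the single point.

\medskip\noindent\textbf{Step 2: Replacing linear forms by coordinates.}
Cut the orthant by the hyperplanes $E=0$, for the nonzero forms $E$, and triangulate the pieces into simplicial cones. In each cone write $y=\sum_jt_ju_j$, with generators normalized by $|u_j|=1$. Divide the cone further according to the order of the $t_j$. After renumbering, a \emph{region} is given by $t_1\ge\dots\ge t_d\ge0$.

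On a region, each of $|E|$, $N$, $X_p$ and $N_A$ equals $\sum_jc_jt_j$ with all $c_j\ge0$. If it is nonzero, it is comparable to $t_j$ for the least $j$ with $c_j>0$. Since $\tau$ has nonnegative coefficients, $R$ is therefore comparable to a nonempty finite sum of monomials $\prod_j(1+t_j)^{\eta_j}$ with $\eta_j\in\frac12\mathbb Z$. Likewise
\[
Q\asymp\sum_{(j,k)\in\cL}t_j^2/t_k
\]
for a finite set $\cL$ of pairs. These satisfy $j\ge k$, because $|E|\le N$.

Fix a region and a monomial, and integrate in the variables $t_2,\dots,t_d$. On the simplex we have $m/d\le t_1\le m$. The domain contains all decreasing nonnegative tuples with $t_2\le m/d$, and only tuples with $t_2\le m$. Divide it into boxes $2^{s_j}\le1+t_j<2^{s_j+1}$ for $j\ge2$, where $s_2\ge\dots\ge s_d\ge0$ are integers. The decreasing tuples in a box have volume $\asymp2^{s_2+\dots+s_d}$. Take an integer $s_1=\log_2m+O(1)$ and put
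\[
\varphi(s)=\sum_j\eta_js_j+\sum_{j\ge2}s_j,\qquad
\nu(s)=\max\bigl(\{0\}\cup\{2s_j-s_k:(j,k)\in\cL\}\bigr).
\]
On the box, $1+Q\asymp2^{\nu(s)}$. Indeed, $t_j^2/t_k$ and $(1+t_j)^2/(1+t_k)$ are comparable if $t_j\ge1$, and both are bounded if $t_j<1$. So the integral is bounded above and below by constant multiples of sums
\[
Z(M)=\sum_{s\in\mathbb Z^d,\ M=s_1\ge\dots\ge s_d\ge0}2^{\varphi(s)}\exp\bigl(-\kappa'2^{\nu(s)}\bigr).
\]
The two bounds may use different constants $\kappa'>0$ and different integers $M=\log_2m+O(1)$.

\medskip\noindent\textbf{Step 3: A linear program.}
If $(1,1)\in\cL$, then $\nu\ge M$, and $Z(M)$ decays faster than every power of $m$. This does not happen in a region containing $y^*$, because $t_1>0$ and $Q=0$ at that point. If $(1,1)\notin\cL$, the polytope
\[
\Delta=\{s\in\mathbb R^d:\ 1=s_1\ge\dots\ge s_d\ge0,\ \ 2s_j\le s_k\text{ for }(j,k)\in\cL\}
\]
contains $(1,0,\dots,0)$. Let $\alpha'$ be the maximum of $\varphi$ on $\Delta$, let $F$ be the face where it is attained, and let $\beta'=\dim F$. We claim that $Z(M)\asymp2^{\alpha'M}M^{\beta'}$ for every $\kappa'>0$.

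For the lower bound, round down the coordinates of the points of the dilate $MF$. This gives at least a constant times $M^{\beta'}$ distinct indices of the sum. Each has $\nu\le1$ and $\varphi\ge\alpha'M-O(1)$.

For the upper bound we use Hoffman's inequality \cite{Hof}. It says that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of a defining inequality, where the constant depends only on the coefficient matrix. Put $\delta(s)=\max(0,\alpha'M-\varphi(s))$. Applying the inequality to $M\Delta$ and to $MF$ gives a constant $H>0$, independent of $M$, such that every index $s$ satisfies
\[
\varphi(s)\le\alpha'M-\delta(s)+H\nu(s),\qquad
\dist(s,MF)\le H\bigl(\delta(s)+\nu(s)\bigr).
\]
Since $2^{H\nu}\exp(-\kappa'2^\nu)=O(2^{-\nu})$, the term with index $s$ is $O\bigl(2^{\alpha'M-\dist(s,MF)/H}\bigr)$. There are $O((1+r)^dM^{\beta'})$ lattice points within distance $r$ of $MF$. Summing over $r$ proves the claim.

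So this region and monomial contribute $\asymp m^{\alpha'}(\log m)^{\beta'}$. Let $(\alpha,\beta)$ be the lexicographically largest of the finitely many pairs $(\alpha',\beta')$. It does not depend on $\kappa$. To compute it we need only polyhedral computations over the real algebraic numbers and rational linear programming.
\end{proof}

\subsection{The Leading Constant}

\begin{lemma}\label{lem:ratio}
We have $f(m+1)\ge(\mu-o(1))f(m)$.
\end{lemma}

\begin{proof}
Call $y$ with $|y|=m$ \emph{typical} if $Q(y)\le m^{1/3}$. By Lemma~\ref{lem:tilt}, the other $y$ contribute at most $\mu^mm^{O(1)}\exp(-\kappa m^{1/3})$ to $f(m)$, for some $\kappa>0$. By Lemma~\ref{lem:order} this is $o(f(m))$.

Let $m\ge2$, let $y$ be typical, and suppose $y_i\ge\sqrt m$. Then $\gamma_i=0$, since otherwise $Q(y)\ge y_i$. For each $p$ with $v_{ip}>0$ we have $N_p\ge X_p\ge\sqrt m$, and so
\[
|X_p/N_p-\rho_p|\le\sqrt{Q(y)/N_p}\le m^{-1/12}.
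\]
Let $e_i$ be the $i$th unit vector. As $\tau$ is nondecreasing, \eqref{eq:trees} gives, uniformly over these $y$ and $i$,
\[
\frac{T[y+e_i]}{T[y]}\ge(1-o(1))\prod_{p:\,v_{ip}>0}\Bigl(\frac{N_p}{X_p}\Bigr)^{v_{ip}}
=(1+o(1))\rho^{-v_i}=\mu+o(1).
\]
Now multiply each term $T[z]$ of $f(m+1)$ by $\sum_iz_i/(m+1)=1$, and substitute $z=y+e_i$ in the $i$th summand. This yields
\[
f(m+1)=\sum_{|y|=m}\sum_i\frac{y_i+1}{m+1}\,T[y+e_i].
\]
Keep only the typical $y$ and the indices $i$ with $y_i\ge\sqrt m$. For each such $y$ the retained weights sum to at least $(m-d\sqrt m)/(m+1)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:recurrence}
The sequence $f$ is holonomic, and a recurrence for it can be computed.
\end{lemma}

\begin{proof}
We follow \cite{Mas,BCKN}. Algebraic power series are D-finite, and D-finite series are effectively closed under products, coefficientwise (Hadamard) products, substitutions $t\mapsto t^K$, and diagonals \cite{Lip1,Lip2}. A series in one variable is D-finite exactly when its coefficients are holonomic.

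The series $\Phi(z)=\sum_xT(x)z^x$ is algebraic, being defined by the polynomial system of the grammar. The Hadamard product of $\Phi(z)/(1-t)$ with $z^b/\prod_i(1-tz^{v_i})$ is
\[
\Psi(z,t)=\sum_yT[y]\,z^{\,b+\sum_iy_iv_i}\,t^{|y|}.
\]
Let $K\ge1$ be an integer bounding the entries of $b$ and of the $v_i$. In the coefficient of $t^m$, each $z_p$ has exponent at most $K(m+1)$. Hence the full diagonal of $t^K\Psi(z,t^K)/\prod_p(1-z_p)$ is $\sum_mf(m)u^{K(m+1)}$, and this series is D-finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
It remains to prove \eqref{eq:goal} and compute $c$. By Lemmas~\ref{lem:order} and~\ref{lem:recurrence}, Fact~\ref{fact:G} applies to $f$. Its trigonometric polynomial $P(m)=\sum_jc_j\omega_j^m$ is bounded and does not tend to $0$. So the triple in Fact~\ref{fact:G} is the triple $(\mu,\alpha,\beta)$ of Lemma~\ref{lem:order}.

Put $G(m)=P(m+1)-P(m)$. Lemma~\ref{lem:ratio} gives $G(m)\ge-o(1)$, and $G$ has mean $0$ by telescoping. Hence $|G|$ has mean $0$. Since $G$ is bounded, so does $|G|^2$. The mean of $|G|^2$ equals $\sum_j|c_j|^2|\omega_j-1|^2$, so $P$ is a constant $c$. It is positive by Lemma~\ref{lem:order}. This proves \eqref{eq:goal}.

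To compute $c$, enumerate the nonzero linear differential operators over $\mathbb Q[z]$. Stop at one that annihilates $\sum f(m)z^m$ and has only regular singular points, with rational exponents. The first condition is decidable, because the image of the series has a computable recurrence and computable terms. The second is decidable by Fuchs's criterion and the indicial equations. Fact~\ref{fact:G} guarantees that the search stops.

For such an operator, the coordinates of the series in the standard basis of local solutions at $1/\mu$ can be computed to any precision \cite[Section 2]{DMM}. Singularity analysis turns each local solution into an explicit expansion in terms $\mu^mm^{\theta}(\log m)^k$ \cite[Chapter VI]{FS}. By Fact~\ref{fact:G}, $c$ is the total coefficient of $\mu^mm^\alpha(\log m)^\beta$ in the contribution of $1/\mu$. It is thus a finite linear combination of the coordinates, with computable coefficients. No zero test is needed, because Lemma~\ref{lem:order} has already identified $\alpha$ and $\beta$.
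\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need the usual conversions and products, in a form that preserves the number of accepting runs.

\begin{lemma}\label{lem:products}
The following constructions are effective.
\begin{enumerate}
\item For a VPPA $\cM$ there is a constrained grammar with ambiguity function $\amb_\cM$.
\item For VPPAs $\cM_1,\cM_2$ with the same partition there is a VPPA, with that partition, whose ambiguity function is $\amb_{\cM_1}\amb_{\cM_2}$. It is a Parikh automaton if both are.
\item For a constrained grammar $\cM_1$ and a Parikh automaton $\cM_2$ there is a constrained grammar with ambiguity function $\amb_{\cM_1}\amb_{\cM_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First ignore the constraints. In each case we give a bijection between the new runs or trees and the old runs or pairs, under which the old count vectors are linear functions of the new one. We then take the preimage of the old constraints, which is semilinear.

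(1) A nonterminal $[s,t]$ derives the runs from state $s$ to state $t$ on well-matched words. Its rules are:
\begin{itemize}
\item $[s,t]\to\epsilon$ if $s=t$;
\item $[s,t]\to a\,[s',t]$ for each internal transition $s\xrightarrow{a}s'$;
\item $[s,t]\to a\,[s',u]\,a'\,[u',t]$ for each call transition $s\xrightarrow{a}s'$ and return transition $u\xrightarrow{a'}u'$ with the same stack symbol.
\end{itemize}
Nonterminals $U_s$ and $V_s$ derive the runs from $s$ to a final state that start, respectively, on an empty stack and on a nonempty stack whose contents are never popped. Both have an $\epsilon$-rule if $s$ is final. Both have the second and third kinds of rule, with the last nonterminal replaced by the corresponding $U$ or $V$. Both have a rule with right side $aV_{s'}$ for each call transition $s\xrightarrow{a}s'$, used when that call is never matched. Finally, $U_s\to aU_{s'}$ for each return transition $s\xrightarrow{a}s'$ on the empty stack, and $S\to U_s$ for each initial $s$. The word determines which calls and returns match, so each run has exactly one tree.

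(2) Use pairs of states, pairs of stack symbols, and pairs of transitions on the same letter.

(3) Use nonterminals $(s,A,t)$, with $s,t$ states of $\cM_2$. For a rule $A\to Y_1\cdots Y_r$, choose states $s=s_0,\dots,s_r=t$ and, for each terminal $Y_i$, a transition $s_{i-1}\xrightarrow{Y_i}s_i$. Each choice gives one rule for $(s,A,t)$, in which a nonterminal $Y_i$ becomes $(s_{i-1},Y_i,s_i)$. A new start symbol rewrites to $(s,S,t)$ for $s$ initial and $t$ final. The new trees correspond exactly to pairs of a tree and a run on the same word.
\end{proof}

Let $\cM_1,\cM_2$ be the devices for the one-stack pair. Let $L$ be one of $L_1$, $L_2$, $L_1\cap L_2$, and let $\psi$ be $\amb_{\cM_1}$, $\amb_{\cM_2}$ or their product, respectively. Then $L=\{w:\psi(w)\ge1\}$, and we know an integer $k\ge1$ with $\psi\le k$. By Lemma~\ref{lem:products}, each power $\psi^j$ with $j\ge1$ is the ambiguity function of a constrained grammar. In case (B), with $\cM_1$ the grammar, this uses $\amb_{\cM_1}^j=\amb_{\cM_1}$.

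By Theorem~\ref{thm:tame}, each sequence $a^{(j)}_n=\sum_{|w|=n}\psi(w)^j$ is effectively tame. The indicator function of $L$ is
\[
1-\prod_{i=1}^k\Bigl(1-\frac\psi i\Bigr)=\sum_{j=1}^kr_j\psi^j
\]
for explicit rationals $r_j$. Therefore
\[
|W_n(L)|=\sum_{j=1}^kr_ja_n^{(j)}
\qquad\text{and}\qquad
|W_n(L)|\le a_n^{(j)}\le k^j|W_n(L)|.
\]
Take a common modulus for the $a^{(j)}$ and fix a residue class. By the inequalities, either all these sequences are eventually zero on it, or all the $a^{(j)}$ have the same triple, with leading constants $c_j$. In the second case $|W_n(L)|$ has that triple and the leading constant $\sum_jr_jc_j\ge c_1/k>0$. So $|W_n(L)|$ is effectively tame.

The same holds for $|W_{\le n}(L)|$. Indeed, add to each grammar a new letter $\#$ and a new start symbol with unconstrained rules $S'\to S'\#\mid S$. This replaces $a_n^{(j)}$ by its partial sums.

Now let $A_n,B_n,C_n$ count the words of $L_1$, $L_2$, $L_1\cap L_2$ of length at most $n$. Fix a residue class of a common modulus. If $A_n$ and $B_n$ are both eventually zero on it, so is $J_n$. Otherwise, for large $n$ in the class,
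\[
J_n=1-\frac{C_n}{A_n+B_n-C_n}.
\]
Let $g(n)=\lambda^nn^\alpha(\log n)^\beta$ be the order of $\max(A_n,B_n)$. Since $C_n\le\min(A_n,B_n)$, each of $A_n/g$, $B_n/g$ and $C_n/g$ converges. We can decide which of these limits are zero, and approximate the others. The limit of $(A_n+B_n-C_n)/g$ is positive. Hence $J_n$ has a computable limit on the class, and we can decide whether this limit is $1$. The argument for $J_n'$ is identical, with words of length exactly $n$.

Take $q$ to be a common modulus for both. Then $J_C$ is the average of $q$ limits in $[0,1]$, and it equals $1$ exactly when they all do. This proves (1), (2) and the first half of (3).

Finally, suppose both devices are deterministic VPPAs with the same partition. Add rejecting sink states so that each word has exactly one run in each. The last state of a run is Presburger definable from its transition counts: it is the only state entered more often than it is left, counting the start as an entry. Form the product automaton, make every state final, and impose the constraint that exactly one of the two runs accepts. This is a deterministic VPPA for $L_1\triangle L_2$, so $|W_{\le n}(L_1\triangle L_2)|$ is effectively tame. Comparing its order with $g$, on each class of a common modulus, decides whether all the limits of $J_n$ are $0$. \qed

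\subsection{Relationship between Growth and Ces\`aro Jaccard}

If $\gr(L)=(\lambda,\alpha,\beta)$, then the language entropy of \cite{PYY} is $\log_2\lambda$. That paper shows, for regular languages, that a gap in entropy forces $J_C$ to be $0$ or $1$. With the whole triple in place of the entropy, the conditions become necessary as well.

\begin{theorem}\label{thm:extreme}
Suppose $L_1\cup L_2$ is nonempty and both $L_1\cup L_2$ and $L_1\cap L_2$ are holonomic.
\begin{enumerate}
\item $J_C(L_1,L_2)=0$ if and only if $\gr(L_1\triangle L_2)<\gr(L_1\cup L_2)$.
\item $J_C(L_1,L_2)=1$ if and only if $\gr(L_1\cap L_2)<\gr(L_1\cup L_2)$.
\end{enumerate}
In either case $J_n$ converges without averaging.
\end{theorem}

\begin{proof}
Let $L\subseteq L_1\cup L_2$ be holonomic. By Lemma~\ref{lem:positive}, the ratio $|W_{\le n}(L)|/|W_{\le n}(L_1\cup L_2)|$ tends to $0$ if $L$ has smaller growth, and otherwise has a positive lower limit. For $L=L_1\triangle L_2$ this ratio is $J_n$. For $L=L_1\cap L_2$ it is eventually $1-J_n$.
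\end{proof}

For example, take $L_1=\{a,b\}^*$ and $L_2=\{w:|w|_a=|w|_b\}$. Both languages have entropy $1$, as do their union, intersection and symmetric difference. Nevertheless $J_C=1$, because $(2,-\frac12,0)<(2,0,0)$.

\section{Conclusion and Future Work}\label{sec:conclusion}

The Ces\`aro Jaccard distance exists whenever the union and the intersection of the two languages are holonomic, and its extreme values are then characterized by growth. For one-stack pairs it is an average of finitely many computable limits. For Parikh automata of unbounded ambiguity it need not exist.

Three questions are left open here. The first is whether $J_C$ exists for every two unambiguous context-free languages. Their intersection involves two unrelated stacks and need not be holonomic, so our proofs do not apply. The second is whether $J_C=0$ is decidable for all one-stack pairs. Our argument needs a device for the symmetric difference, which we constructed only in the deterministic case. The third concerns complexity, since the algorithms above are shown only to terminate.

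\end{document}
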